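# The minimax misclassification rate of informative core identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the core-periphery model of Miao and Li, the core consists of the nodes with informative connection patterns, and no form is imposed on these patterns. For a network with $n$ nodes, rank $r$ and signal-to-noise ratio $s$ per core node, their spectral algorithm misclassifies $O(nr/s)$ nodes. We determine how far this guarantee can be improved. For a core of size $N$, with $s\le\sqrt N$ and under a mild degree condition, the minimax number of errors is of order $Nr\{r+\log(ns/N)\}/s^2$ once $s$ exceeds a constant multiple of $r+\log(n/N)$. Below a smaller multiple, it is of order $N$. The optimal error thus decays as an inverse square of the signal, up to a logarithm, rather than exponentially as in balanced block models. The size of the periphery enters only logarithmically. The result covers both types of periphery and allows bounded expected degrees. Under the planted clique conjecture, however, no efficient algorithm improves the spectral bound by a polynomial factor in dense networks of bounded rank.

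## 1 Introduction

The part of a network that is worth modeling is often surrounded by nodes that connect essentially at random. Miao and Li (2021) formalized the task of removing these nodes. In their model, a periphery node connects as in an Erdős–Rényi (ER) graph or a configuration model, and every other node belongs to the core. The core need not be denser than the periphery, and it need not follow a parametric model.

Their theory has two parts. Under incoherence and eigenvalue assumptions, a spectral algorithm recovers the core exactly. When only the rank $r$ is restricted, it misclassifies $O(nr/s)$ nodes, where $s$ is the signal-to-noise ratio of the weakest core node. The second guarantee reflects the full generality of the model, but it decays slowly. It is also vacuous when the core has fewer than $nr/s$ nodes. We ask whether these weaknesses belong to the algorithm or to the problem.

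Existing optimality results do not answer this question. For stochastic block models (SBMs) with comparable community sizes, the minimax error is exponentially small in the signal and is attained efficiently (Zhang and Zhou, 2016; Gao et al., 2017). For one homogeneous hidden community, Hajek et al. (2017) found the thresholds for weak and exact recovery. Cores defined by a density gap were studied by Borgatti and Everett (2000) and Zhang et al. (2015), and Yanchenko et al. (2025) recently proved error bounds for them in several parametric models. Minimax theory for sparse principal subspaces (Cai et al., 2013) allows a general low-rank signal, but assumes a lower bound on its eigenvalues. In the present model, a small group of core nodes may be informative only along a direction that no other node uses. To our knowledge, the bounds of Miao and Li are the best available in this generality.

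This paper shows that the minimax proportion of misclassified core nodes is of order
$$
\frac{r\{r+\log(ns/N)\}}{s^2},
$$
where $N$ is the core size. The upper and lower bounds agree up to constants, including the logarithm and the dependence on the rank. When the core is a fixed fraction of the network, the proportion $r/s$ of Miao and Li can therefore be squared, up to a logarithm, and no further improvement is possible. The estimator attaining this rate uses exhaustive search. A reduction from planted clique indicates that this cost is unavoidable, and that the original bound has the right exponent for efficient methods.

Section 2 introduces the parameter spaces and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Methodology

**Notations.** For a matrix $\mathbf X$, we write $\mathbf X_{i,*}$ for a row, $\mathbf X_{I,J}$ for a submatrix and $\mathbf X^t$ for the transpose. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{2,\infty}$ the largest row norm. The indicator vector of a set $B$ is $\mathbf 1_B$, and $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^t/\|\mathbf 1\|^2$ is the centering matrix of the appropriate size. The projection onto a subspace $E$ is $\Pi_E$. Positive constants $c,C$ may change between occurrences. They are absolute, except that they may depend on $\kappa$ in Definition 2. The relations $\preceq$ and $\simeq$ hold up to such constants.

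### 2.1 Core-periphery models with a low-rank core

We observe a symmetric adjacency matrix $\mathbf A$ with zero diagonal and independent entries $\mathbf A_{ij}\sim\mathrm{Bernoulli}(\mathbf P_{ij})$ for $i<j$. The matrix $\mathbf P\in[0,p^*]^{n\times n}$ is symmetric and has rank at most $r$. As in the examples of Miao and Li, its diagonal is part of the low-rank matrix but generates no edges. Given a signal level $h$, define
$$
s=\frac{h^2}{p^*},\qquad L_0=r+\log\frac nN,\qquad L=L_0+\log s .
$$
We assume $s\ge1$ throughout.

**Definition 1 (The ER-type class).** The periphery consists of the nodes whose rows of $\mathbf P$ are constant, and the core $\mathcal C$ is its complement. The class $\mathcal F_{\rm ER}$ contains all $\mathbf P$ with $|\mathcal C|=N$ and $\|\mathbf P_{i,*}\mathbf H\|\ge h$ for every $i\in\mathcal C$.

**Definition 2 (The configuration-type class).** Let $d_i=\sum_j\mathbf P_{ij}$ and $\mathbf D=\mathrm{diag}(d_1,\dots,d_n)$. The periphery consists of the nodes $i$ with $\mathbf P_{ij}=d_id_j/\sum_kd_k$ for all $j$, and $\mathcal C$ is its complement. Fix $\kappa\in(0,1/2]$ and put $\underline d=\kappa np^*$. The class $\mathcal F_{\rm conf}$ contains all $\mathbf P$ with $\min_id_i\ge\underline d$, $|\mathcal C|=N$, and $\underline d\,\|\mathbf P_{i,*}\mathbf D^{-1}\mathbf H\|\ge h$ for every $i\in\mathcal C$.

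In the notation of Miao and Li, the two signal conditions are $h(n)\ge h$ and $\underline d\,h'(n)\ge h$. Like their algorithms, an estimator is given $N$ and returns a set $\hat{\mathcal C}$ of $N$ nodes. It may be randomized and may use the other parameters of the class. The loss and the minimax risk are
$$
M=|\mathcal C\setminus\hat{\mathcal C}|=\tfrac12|\mathcal C\triangle\hat{\mathcal C}|,\qquad \mathfrak M(\mathcal F)=\inf_{\hat{\mathcal C}}\sup_{\mathbf P\in\mathcal F}\mathbb E M .
$$

### 2.2 Core identification by reference nodes

We first explain the idea informally. Every matrix of rank $r$ has $m$ reference rows that express all its other rows with coefficient vectors of squared norm $O(r/m)$. This requires neither incoherence nor an eigenvalue condition. The corresponding combination of observed rows is a template for a core row, with squared noise of order $Np^*r/m$. A test against a template this noisy has signal-to-noise ratio about $s^2m/(Nr)$. A similar quadratic effect is familiar from high-dimensional clustering (Ndaoud, 2022).

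The reference rows and their coefficient space are unknown, but $e^{O(mL)}$ candidates suffice. Searching over them creates only $O(m)$ false positives if each test has level $e^{-CL}$. Balancing $s^2m/(Nr)$ against $L$ gives $m\simeq NrL/s^2$.

For each $l$, fix a $1/2$-net $\mathcal G_l$ of the spectral-norm unit ball of $l\times r$ matrices, contained in that ball and of size at most $5^{lr}$. Let $\phi$ clip each coordinate of a vector to $[-1,1]$. The constants $\tau$ and $C_\star$ below are fixed in the proof.

**Algorithm 1 (Core identification by reference nodes).** Set $m=\lceil C_\star r(1+NL/s^2)\rceil$.

1. Assign the nodes independently and uniformly to three folds. Each of the three cyclic orderings $(I,J,K)$ of the folds is called a *round*.
2. In each round, put $\mathbf Y=\mathbf A_{I,J}\,\mathrm{diag}(w)$. Under the ER-type model, $w_j=1$. Under the configuration-type model, $w_j=\underline d/\hat d_j$, where $\hat d_j=\max\{\underline d,\,3\sum_{k\in K}\mathbf A_{jk}\}$.
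3. A *certificate* is a pair $(R,\mathbf G)$ with $R\subset I$, $|R|\le m$ and $\mathbf G\in\mathcal G_{|R|}$. Given a certificate and a candidate core $B$, let $E\subset\mathbb R^J$ be spanned by $\mathbf 1_J$, $\mathbf 1_{B\cap J}$ and the rows of $\mathbf G^t\mathbf Y_{R,*}\,\mathrm{diag}(\mathbf 1_{B\cap J})$. A node $i\in(B\cap I)\setminus R$ *passes* if
$$
S_i(E)=\sup\{\langle\phi(x),\mathbf Y_{i,*}\mathbf H\rangle:\ x\in E,\ \|x\|^2\le L/p^*\}>\tau L .
$$
No node passes if $J$ is empty.
4. In each round, maximize the number of passing nodes over all certificates. Let $V(B)$ be the sum of the three maxima. Return any set of size $N$ that maximizes $V$.

## 3 Theoretical properties

We first give matching bounds and a computational barrier under the ER-type model. We then extend the statistical results to the configuration-type model.

### 3.1 Theory under the ER-type model

If $np^*\ge\log n$ and $s\ge4$, Theorem 2 of Miao and Li (2021) gives, with high probability,
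$$
M\preceq nr/s. \tag{1}
$$
Our first result improves this bound and has no separate density requirement.

**Theorem 1.** *There is a constant $C$ such that, if $s\ge CL_0$, Algorithm 1 satisfies*
$$
\sup_{\mathbf P\in\mathcal F_{\rm ER}}\mathbb EM\le Cr\Big(1+\frac{NL}{s^2}\Big).
$$

For the lower bound we use the following assumption, in which $c_0$ is a sufficiently small constant.

**Assumption 1.** $r\ge4$, $N\le n/2$, $s\le\sqrt N$, and $\max\{s,rL_0\}\le c_0Np^*$.

The class is empty unless $s\le Np^*$, so the condition $s\le c_0Np^*$ loses only a constant. The condition on $rL_0$ allows bounded expected degrees when $r$ and $n/N$ are bounded. The condition $s\le\sqrt N$ is automatic when $Np^*\le\sqrt N$.

**Theorem 2.** *Under Assumption 1,*
$$
\mathfrak M(\mathcal F_{\rm ER})\ge cN\min\Big\{1,\frac{rL}{s^2}\Big\}.
$$
*Moreover, $\mathfrak M(\mathcal F_{\rm ER})\ge cN$ whenever $s\le cL_0$.*

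Since $NL/s^2\ge1$ under Assumption 1, the two theorems combine as follows.

**Corollary 1.** *Under Assumption 1,*
$$
\frac{\mathfrak M(\mathcal F_{\rm ER})}{N}\simeq
\begin{cases}
1, & s\le c\{r+\log(n/N)\},\\[4pt]
\dfrac{r\{r+\log(ns/N)\}}{s^2}, & s\ge C\{r+\log(n/N)\}.
\end{cases}
$$

For illustration, fix $r\ge4$ and let $N=n/2$. The optimal error proportion is then of order $(\log s)/s^2$. At $s\simeq\log n$, the scale at which Miao and Li obtain exact recovery under their incoherence and eigenvalue assumptions, every estimator makes at least $cn\log\log n/\log^2n$ expected errors on some model of rank four.

Next let $N=\sqrt n$ and $s=\log^2n$, again with fixed rank. Bound (1) exceeds the core size by a polynomial factor, whereas Algorithm 1 misses only an $O(\log^{-3}n)$ fraction of the core. The logarithmic price $\log(n/N)$ for a large periphery is known for a homogeneous community (Hajek et al., 2017). Corollary 1 shows that an arbitrary core of bounded rank has a consistency threshold of the same order.

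These gains appear to be unavailable to efficient methods. We use the following standard hypothesis, with the usual convention that Gaussian sampling and real arithmetic have unit cost (Brennan et al., 2018).

**Assumption 2 (Planted clique conjecture).** Fix $\delta>0$ and let $k\le\nu^{1/2-\delta}$. For every randomized polynomial-time test between $G(\nu,1/2)$ and the same graph with a uniformly planted $k$-clique, the sum of the two error probabilities is at least $1-o(1)$.

**Theorem 3.** *Fix $r\ge4$, $p^*\in(0,1]$, $\alpha\in(0,1/2)$ and $\epsilon>0$. Let $s=n^\alpha$ and $n/s\le N\le n/2$. Under Assumption 2, no randomized polynomial-time estimator satisfies*
$$
\inf_{\mathbf P\in\mathcal F_{\rm ER}}\mathbb P\big(M\le n^{1-\epsilon}/s\big)\ge\tfrac12
$$
*for all sufficiently large $n$.*

The range $N\ge n/s$ is where (1) is nontrivial. For example, take $N=n/2$ and $s=n^{1/3}$. The minimax risk is of order $n^{1/3}\log n$. The best polynomial-time guarantee is conditionally $n^{2/3}$, up to a subpolynomial factor, and the spectral algorithm attains it.

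### 3.2 Theory under the configuration-type model

On $\mathcal F_{\rm conf}$, Theorem 4 of Miao and Li (2021) gives $M\preceq nr(\log n)/s$ for large $s$, provided that the minimum expected degree grows faster than $\log n$. The next result shows that the unknown degrees do not change the minimax rate.

**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold with $\mathcal F_{\rm conf}$ in place of $\mathcal F_{\rm ER}$, with constants depending only on $\kappa$.*

The same models give both lower bounds. All their nodes have equal expected degrees, so the two definitions of the periphery coincide.

## 4 Discussion

Leaving the form of the core unspecified changes the optimal error from exponential to polynomial in the signal. The difficult instances contain a small group of core nodes whose shared directions cannot be learned from the rest of the network. The reference-node argument shows that no low-rank core is harder than these instances, up to constants.

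Several questions remain. We locate the transition at $s\simeq L_0$ only up to a constant factor, and we do not claim sharpness outside Assumption 1. The configuration-type result assumes comparable expected degrees. Theorem 3 concerns dense networks of bounded rank, so the best efficient rate in sparse networks is still open.

## A Proofs

We write $p=p^*$ and identify row and column vectors inside inner products.

### A.1 Proofs under the ER-type model

#### The upper bound

We start with two tools. The first is Talagrand's inequality.

**Lemma 1 (Massart, 2000).** *Let $\xi$ have independent centered coordinates with $|\xi_j|\le1$ and $\mathbb E\xi_j^2\le p$. For a bounded set $\mathcal T$ of vectors, put $Z=\sup_{y\in\mathcal T}|\langle y,\xi\rangle|$. With probability at least $1-e^{-t}$,*
$$
Z\le C\Big(\mathbb EZ+\sqrt{pt}\,\sup_{\mathcal T}\|y\|+t\sup_{\mathcal T}\|y\|_\infty\Big).
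$$

**Lemma 2.** *Let $\mathbf X$ have rank at most $r$ and at least $m\ge2r$ rows. There are a set $R$ of $m$ rows and a matrix $\mathbf G\in\mathcal G_m$ such that every row outside $R$ equals $a^t\mathbf X_{R,*}$ for some $a\in\mathrm{range}(\mathbf G)$ with $\|a\|^2\le8r/m$.*

*Proof.* Apply Theorem 4.2 of Mikhalev and Oseledets (2018) to a factor of $\mathbf X$ with full column rank. It states that, for a set $R$ of $m$ rows with maximum volume, every other row equals $b^t\mathbf X_{R,*}$ with $\|b\|^2\le r/(m+1-r)\le2r/m$.

Let $\mathbf U\in\mathbb R^{m\times r}$ have orthonormal columns whose span contains the columns of $\mathbf X_{R,*}$. Choose $\mathbf G\in\mathcal G_m$ with $\|\mathbf G-\mathbf U\|\le1/2$, so that $\|(\mathbf U^t\mathbf G)^{-1}\|\le2$. The vector $a=\mathbf G(\mathbf U^t\mathbf G)^{-1}\mathbf U^tb$ satisfies $\|a\|\le2\|b\|$ and $\mathbf U^ta=\mathbf U^tb$. Hence $a^t\mathbf X_{R,*}=b^t\mathbf X_{R,*}$. ∎

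The representation is exact although the net is coarse. This is why no condition number enters the argument.

We prove a more general statement, which gives Theorem 1 on taking $\tilde{\mathbf P}=\mathbf P$. In that case, condition (i) follows from symmetry, because all periphery rows share one constant.

**Theorem 5.** *Let $\mathbf P\in[0,p]^{n\times n}$ be symmetric of rank at most $r$, and let $|\mathcal C|=N$. Suppose that a deterministic matrix $\tilde{\mathbf P}\in[0,p]^{n\times n}$ satisfies the following conditions.*

*(i) There are numbers $\alpha_i$ such that $\tilde{\mathbf P}_{ij}=\alpha_i$ whenever $i\notin\mathcal C$ or $j\notin\mathcal C$.*

*(ii) $\|\tilde{\mathbf P}_{i,*}\mathbf H\|\ge h$ for all $i\in\mathcal C$.*

*(iii) In each round, the weights lie in $[0,1]$ and depend only on the folds and $\mathbf A_{J,K}$. With $\mathbf Q=\mathbf P_{I,J}\,\mathrm{diag}(w)$, the event*
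$$
\mathcal W=\{\|\mathbf Q-\tilde{\mathbf P}_{I,J}\|_{2,\infty}\le C_0\sqrt{pL}\}
$$
*has probability at least $1-2s^{-2}$.*

*If $s\ge CL_0$, then Algorithm 1 satisfies $\mathbb EM\le Cr(1+NL/s^2)$. Here $\tau$, $C_\star$ and $C$ depend only on $C_0$.*

In a given round, write $\theta_i=\tilde{\mathbf P}_{i,J}\mathbf H$. Then $\|\theta_i\|_\infty\le p$, and $\theta_i=0$ for $i\notin\mathcal C$. Conditional on the folds and that round's weights, $\mathbf Y$ has independent entries and mean $\mathbf Q$.

**Lemma 3.** *Condition on the folds and on weights for which $\mathcal W$ holds. There is a constant $\tau$ such that, for every $i\in I$ and every fixed subspace $E$ of dimension at most $r+2$, the following holds with probability at least $1-e^{-100L}$:*
$$
S_i(E)\le\tau L\ \text{ if }\theta_i=0,\qquad S_i(E)>\tau L\ \text{ if }\|\Pi_E\theta_i\|\ge(2\tau+1)\sqrt{pL}.
$$

*Proof.* Put $\rho=\sqrt{L/p}$ and $\xi=\mathbf Y_{i,*}-\mathbf Q_{i,*}$. All suprema are over $x\in E$ with $\|x\|\le\rho$. Symmetrization and the contraction principle for 1-Lipschitz maps vanishing at zero (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor two. With independent signs $\sigma_j$, they give
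$$
\mathbb E\sup|\langle\phi(x),\xi\rangle|\le4\rho\,\mathbb E\|\Pi_E(\sigma_j\xi_j)_j\|\le4\rho\sqrt{p(r+2)}\le CL.
$$
Replacing $\xi$ by $\xi\mathbf H$ adds at most $\rho\,\mathbb E|\langle\mathbf 1,\xi\rangle|/\sqrt{|J|}\le\sqrt L$. Since $\|\mathbf H\phi(x)\|\le\rho$ and $\|\mathbf H\phi(x)\|_\infty\le2$, Lemma 1 gives $\sup|\langle\phi(x),\xi\mathbf H\rangle|\le CL$ with probability at least $1-e^{-100L}$.

On $\mathcal W$ we also have $|\langle\phi(x),\mathbf Q_{i,*}\mathbf H-\theta_i\rangle|\le C_0L$. Thus, with $\tau=C+C_0$,
$$
\big|S_i(E)-\sup\langle\phi(x),\theta_i\rangle\big|\le\tau L.
$$
The first claim follows. For the second, take $x=\rho\,\Pi_E\theta_i/\|\Pi_E\theta_i\|$. The scalar inequality $|\phi(u)-u|\le u^2/4$ yields
$$
\langle\phi(x),\theta_i\rangle\ge\rho\|\Pi_E\theta_i\|-p\rho^2/4>2\tau L.\qquad∎
$$

*Proof of Theorem 5 and Theorem 1.* Conditions (i) and (ii) imply $h^2\le Np^2$, so $s\le Np$. By enlarging the constant in $s\ge CL_0$, we may assume $s\ge C_\star L$. We may also assume $m\le N$, since otherwise the claim is trivial. Finally, $m\ge N/s^2$ gives $\log(en/m)\le2L$.

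*Step 1: few periphery nodes pass, uniformly over the search.* Fix a round and condition as in Lemma 3. There are at most $(en/m)^m5^{mr}\le e^{4Lm}$ certificates. For $u\ge m$, at most $(en/u)^{2u}\le e^{4Lu}$ sets $B$ of size $N$ have $|B\setminus\mathcal C|=u$.

Fix one such set and one certificate, and condition further on $\mathbf Y_{R,*}$. The eligible periphery nodes pass independently, each with probability at most $e^{-100L}$. The probability that at least $u/6$ of them pass is therefore at most $2^ue^{-100Lu/6}$. Summing over sets, certificates and $u$ gives at most $\sum_{u\ge m}e^{-7Lu}\le2s^{-2}$.

A union bound over the three rounds shows that, with probability at least $1-Cs^{-2}$,
$$
V(B)\le N-\tfrac12|B\setminus\mathcal C|\quad\text{whenever }|B|=N\text{ and }|B\setminus\mathcal C|\ge m. \tag{2}
$$

*Step 2: a core node retains its signal on $J$.* Fix a round and $i\in\mathcal C$. Put $y=\tilde{\mathbf P}_{i,*}\mathbf H$, so that $\sum_jy_j=0$, $\|y\|_\infty\le p$ and $\|y\|\ge h$. By Hoeffding's inequality, outside an event of probability $e^{-c\|y\|^2/p^2}+3e^{-cn}\le4e^{-cs}$,
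$$
\sum_{j\in J}y_j^2\ge\frac{\|y\|^2}4,\qquad |J|\ge\frac n4,\qquad\Big|\sum_{j\in J}y_j\Big|\le\frac{\sqrt n\|y\|}6 .
$$
These inequalities give $\|\theta_i\|^2\ge(\frac14-\frac19)\|y\|^2\ge h^2/9$.

*Step 3: most core nodes pass when $B=\mathcal C$.* If $|\mathcal C\cap I|<m$, count all these nodes as failures. Otherwise apply Lemma 2 to $\mathbf P_{\mathcal C\cap I,J}$. The resulting certificate depends only on $\mathbf P$ and the folds. For $i\in(\mathcal C\cap I)\setminus R$, we have $\mathbf Q_{i,*}=a^t\mathbf Q_{R,*}$ with $a\in\mathrm{range}(\mathbf G)$ and $\|a\|^2\le8r/m\le1$. Define
$$
\eta=(\mathbf Q_{i,*}-\tilde{\mathbf P}_{i,J})\,\mathrm{diag}(\mathbf 1_{\mathcal C\cap J}),\qquad
\zeta=a^t(\mathbf Y-\mathbf Q)_{R,*}\,\mathrm{diag}(\mathbf 1_{\mathcal C\cap J}),
$$
and put $x=\theta_i+\eta+\zeta$. Up to an additive constant vector, $x$ equals $a^t\mathbf Y_{R,*}$ on $\mathcal C\cap J$ and $\alpha_i$ on $J\setminus\mathcal C$. Hence $x\in E$.

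Work on $\mathcal W$ and the event of Step 2. For large $C_\star$, we have $\|\eta\|\le\|\theta_i\|/4$. The variable $\langle\zeta,\theta_i\rangle$ is a sum of independent centered terms bounded by $p$, with total variance at most $p\|\theta_i\|^2$. By Bernstein's inequality, $|\langle\zeta,\theta_i\rangle|\le\|\theta_i\|^2/4$ except with probability $2e^{-cs}$.

Also $\mathbb E\|\zeta\|\le\|a\|\sqrt{Np}$. Apply Lemma 1 to the coefficient vectors $a\otimes z$, $\|z\|\le1$, with $t=\sqrt{Np}$. It gives $\|\zeta\|\le C\sqrt{Npr/m}$ except with probability $e^{-\sqrt s}$. On these events,
$$
\|\Pi_E\theta_i\|^2\ge\frac{\langle x,\theta_i\rangle^2}{\|x\|^2}
\ge\frac{c\|\theta_i\|^4}{\|\theta_i\|^2+Npr/m}
\ge cp\min\Big\{s,\frac{s^2m}{Nr}\Big\}\ge cC_\star pL.
$$
Choose $C_\star$ so that $cC_\star\ge(2\tau+1)^2$, and apply Lemma 3 conditionally on $\mathbf Y_{R,*}$. The exceptional probabilities sum to at most $Cs^{-2}$ for each node. Consequently $F=N-V(\mathcal C)$ satisfies $\mathbb EF\le3m+CN/s^2$.

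*Step 4: conclusion.* We have $V(\hat{\mathcal C})\ge N-F$. On the event (2), this forces $M\le\max\{m,2F\}$. Therefore $\mathbb EM\le7m+CN/s^2$. ∎

#### The lower bound

We combine a distance-based Fano inequality (Duchi and Wainwright, 2013) with the second moment method for mixtures (Ingster and Suslina, 2003). The main construction is a Bernoulli analogue of a sparse spiked covariance model, modified to have bounded entries and equal degrees.

**Lemma 4.** *Let $\mathcal S$ be a uniform $m$-subset of a set of size $l>2em$, and let $\mathbb P_{\mathcal S}$ be the law of the data given $\mathcal S$. Suppose that $\mathrm{KL}(\mathbb P_{\mathcal S}\|\mathbb P_0)\le\mathcal K$ for some fixed $\mathbb P_0$ and all $\mathcal S$. Then every estimator satisfies*
$$
\mathbb P(|\hat{\mathcal S}\triangle\mathcal S|\le m/2)\le\frac{2(\mathcal K+\log2)}{m\log\{l/(2em)\}} .
$$

*Proof.* Call this probability $\pi$. If the data were drawn from $\mathbb P_0$ independently of $\mathcal S$, the same event would have probability
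$$
\pi_0\le(2el/m)^{m/2}(m/l)^m=(2em/l)^{m/2}.
$$
The data processing inequality gives $\pi\log(1/\pi_0)-\log2\le\mathcal K$. ∎

**Lemma 5.** *(a) If $\sigma$ has independent uniform sign coordinates and $\|\mathbf W\|^2\le1/4$, then $\mathbb E\exp(\|\mathbf W\sigma\|^2)\le\exp(2\|\mathbf W\|_F^2)$.*

*(b) Let $v,v'\in\mathbb R^k$ be independent, each with a uniform support of size $q$ and independent uniform entries $\pm q^{-1/2}$ on that support. If $\|\mathbf W\|\le q/2$, then $\mathbb E\exp(v^t\mathbf Wv')\le\exp(4\|\mathbf W\|_F^2/k^2)$.*

*Proof.* (a) Let $g$ be standard Gaussian, and let $\lambda_i$ be the eigenvalues of $\mathbf W\mathbf W^t$. Using $\cosh u\le e^{u^2/2}$,
$$
\mathbb Ee^{\|\mathbf W\sigma\|^2}=\mathbb Ee^{\sqrt2g^t\mathbf W\sigma}\le\mathbb Ee^{\|\mathbf W^tg\|^2}=\prod_i(1-2\lambda_i)^{-1/2}\le e^{2\sum_i\lambda_i}.
$$

(b) Condition on the supports $\Omega,\Omega'$. Average over the signs of $v$ using the same bound on $\cosh$, and over those of $v'$ using (a). The result is at most $\exp(\sum_{a\in\Omega,b\in\Omega'}\mathbf W_{ab}^2/q^2)$. For $y_1,\dots,y_k\in[0,1]$, Maclaurin's inequality gives
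$$
\mathbb E\exp\Big(\sum_{a\in\Omega}y_a\Big)\le\Big(\frac1k\sum_ae^{y_a}\Big)^q\le\exp\Big(\frac{2q}k\sum_ay_a\Big).
$$
Apply this to $\Omega$ with $y_a=\sum_{b\in\Omega'}\mathbf W_{ab}^2/q^2\le1/4$. Then apply it to $\Omega'$ with $y_b=\frac{2q}k\sum_a\mathbf W_{ab}^2/q^2\le1/2$. ∎

*Proof of Theorem 2.* To cover Theorem 4 as well, put $\bar h=h/(2\kappa)$, with $\kappa=1/2$ in the ER-type case. Call a symmetric matrix $\boldsymbol\Delta$ *admissible* if

- it has rank at most $r-1$, zero row sums, and entries bounded by $p/2$ in absolute value;
- it has exactly $N$ nonzero rows, each of norm at least $\bar h$.

For such a matrix, $\mathbf P=\frac p2\mathbf 1\mathbf 1^t+\boldsymbol\Delta$ lies in $\mathcal F_{\rm ER}$, and its core is the set of nonzero rows of $\boldsymbol\Delta$. We will use
$$
\mathrm{KL}(\mathrm{Bernoulli}(a)\|\mathrm{Bernoulli}(b))\le16(a-b)^2/p\quad\text{for }b\in[p/4,3p/4]. \tag{3}
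$$

If $s<r$, increase $s$ to $r$. This shrinks the class and preserves Assumption 1, and $rL/s^2\ge1$ at $s=r$. It therefore suffices to treat $s\ge r$. We prove the bound $cN$ when $s\le c_1\log(n/N)$, and the bound $cNrL/s^2$ otherwise. These imply both claims. The small constants are chosen in the order $c_1$, $\varepsilon$, $c_0$, and no constant $C$ below depends on $\varepsilon$ or $c_0$. Assumption 1 gives $N\ge1/c_0$, so $N$ may be taken large.

*Step 1: the case $s\le c_1\log(n/N)$.* Fix a vector of length $N$ with zero sum and all absolute entries in $[1/2,1]$. Place it on a uniform $N$-subset of the nodes to obtain $g$. The matrix $\boldsymbol\Delta=4\bar hN^{-1/2}gg^t$ is admissible because $s\le c_0Np$. By (3), the divergence from $G(n,p/2)$ is at most $CNs$. For small $c_1$, Lemma 4 gives $M>N/4$ with probability at least $1/2$.

*Step 2: the construction for $s>c_1\log(n/N)$.* Now $r\le s$ and $L\le Cs$. Set
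$$
k=\lfloor r/2\rfloor-1\ge r/5,\qquad m=\lfloor\varepsilon NrL/s^2\rfloor,\qquad n_1=\lfloor N/3\rfloor .
$$
Then $m\le C\varepsilon N\le N/3$. Since $(1+\log s)/s^2$ is decreasing and $s\le\sqrt N$, we have $NL/s^2\ge\frac12\log N$. Hence $m\ge r$.

Fix disjoint sets $J,K$ with $|J|=n_1$ and $|K|=N-m-n_1$, so that $N/3\le|K|\le3n_1$. Let $I$ contain the remaining nodes, of which there are at least $n/2$. Draw the following independently.

- The set $\mathcal S$ is a uniform $m$-subset of $I$.
- The matrix $\mathbf Z\in\{\pm1\}^{m\times k}$ is uniform, conditioned on $\|\mathbf Z\|\le C_1\sqrt m$. For an absolute constant $C_1$, this event has probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Index the rows $z_i$ of $\mathbf Z$ by $\mathcal S$.
- The vectors $v_j$, $j\in J$, are distributed as in Lemma 5(b), with $q$ given below.

Define
$$
\delta^2=\frac{2\bar h^2}{n_1},\qquad\gamma=\frac{\delta^2}{\frac p2(1-\frac p2)}\le\frac{Cs}N,\qquad q=\lceil2C_1^2\gamma m\rceil .
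$$
Because $\gamma m\le C\varepsilon rL/s\le C\varepsilon r$, we have $q\le k$ for small $\varepsilon$.

Let $\boldsymbol\Theta$ be the symmetric $n\times n$ matrix with $\boldsymbol\Theta_{ij}=\boldsymbol\Theta_{ji}=\delta\langle z_i,v_j\rangle$ for $i\in\mathcal S$, $j\in J$, and zeros elsewhere. Put
$$
\mathbf T=\mathbf I-\frac{\mathbf 1_K\mathbf 1^t}{|K|},\qquad g=\mathbf 1_J-\frac{n_1}{|K|}\mathbf 1_K,\qquad\boldsymbol\Delta=\mathbf T\boldsymbol\Theta\mathbf T^t+\frac p4gg^t .
$$

*Step 3: admissibility.* The rank of $\boldsymbol\Delta$ is at most $2k+1\le r-1$. Its row sums vanish because $\mathbf T^t\mathbf 1=0$ and $g^t\mathbf 1=0$. With $b=\boldsymbol\Theta\mathbf 1$, we have $\mathbf T\boldsymbol\Theta\mathbf T^t=\boldsymbol\Theta+\boldsymbol\Gamma$, where
$$
\boldsymbol\Gamma=-\frac{\mathbf 1_Kb^t+b\mathbf 1_K^t}{|K|}+\frac{\mathbf 1^tb}{|K|^2}\mathbf 1_K\mathbf 1_K^t. \tag{4}
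$$
So all rows of $\boldsymbol\Delta$ outside $\mathcal S\cup J\cup K$ vanish.

The matrix $\boldsymbol\Theta$ and the terms in (4) have disjoint supports, and $m,n_1\le|K|$. Thus every entry of $\boldsymbol\Theta+\boldsymbol\Gamma$ is at most $2\delta\sqrt q$ in absolute value. Since $r\log s\le r^2+s$,
$$
\delta^2q\le\frac{Cp}N(s+rL)\le\frac{Cp}N(s+rL_0)\le Cc_0p^2 .
$$
For small $c_0$, this gives $2\delta\sqrt q\le p/100$. All entries of $\boldsymbol\Delta$ are then at most $p/2$ in absolute value, and those indexed by $(J\cup K)^2$ are at least $p/36-p/100$ in absolute value. Rows in $J\cup K$ therefore have squared norm at least $cNp^2\ge\bar h^2$.

For $i\in\mathcal S$, given $\mathbf Z$, the variables $\langle z_i,v_j\rangle^2$ are independent and nonnegative, with mean one and second moment at most three. A Chernoff bound using $e^{-u}\le1-u+u^2/2$ shows that their sum is below $n_1/2$ with probability at most $e^{-n_1/24}$. Otherwise row $i$ has norm at least $\bar h$. Hence $\boldsymbol\Delta$ is admissible, with core $\mathcal S\cup J\cup K$, with probability at least $1-Ne^{-n_1/24}\ge3/4$.

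*Step 4: the divergence.* Let $\mathbb P_0$ have probability matrix $\frac p2\mathbf 1\mathbf 1^t+\frac p4gg^t$, which does not depend on $\mathcal S$. Fix $\mathcal S$, and let $\mathcal D$ be the divergence between the laws of $\mathbf A_{\mathcal S,J}$ under $\mathbb P_{\mathcal S}$ and $\mathbb P_0$. The chain rule, convexity and (3) give
$$
\mathrm{KL}(\mathbb P_{\mathcal S}\|\mathbb P_0)\le\mathcal D+\frac{16}p\mathbb E\|\boldsymbol\Gamma\|_F^2 .
$$
We have $\mathbb Ev_jv_j^t=\mathbf I/k$ and $\mathbb E\|\mathbf Z^t\mathbf 1\|^2\le2mk$, so $\mathbb E\|b\|^2\le3\delta^2n_1m$. As $b$ has at most $N$ nonzero entries, (4) gives $\|\boldsymbol\Gamma\|_F^2\le C\|b\|^2/N$. The second term above is thus at most $Csm/N\le Cm$.

Let $\mathcal L_{\mathbf Z}$ be the likelihood ratio of $\mathbf A_{\mathcal S,J}$ given $\mathbf Z$, with the $v_j$ averaged out. The columns of this block are independent given $\mathbf Z$. For any two possible values $\mathbf Z,\mathbf Z'$, we have $\|\gamma\mathbf Z^t\mathbf Z'\|\le q/2$. Lemma 5(b) therefore yields
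$$
\begin{aligned}
\mathbb E_0[\mathcal L_{\mathbf Z}\mathcal L_{\mathbf Z'}]
&=\Big[\mathbb E_{v,v'}\prod_{i\in\mathcal S}\big(1+\gamma\langle z_i,v\rangle\langle z_i',v'\rangle\big)\Big]^{n_1}\\
&\le\big[\mathbb E_{v,v'}e^{\gamma v^t\mathbf Z^t\mathbf Z'v'}\big]^{n_1}
\le\exp\big(\beta\|\mathbf Z^t\mathbf Z'\|_F^2\big),
\end{aligned} \tag{5}
$$
where $\beta=4n_1\gamma^2/k^2\le Cs^2/(Nr^2)$. Each factor in the product is nonnegative, being the expectation of a product of likelihood ratios. We distinguish two cases.

*Case $L\le2r$.* Here $\beta\|\mathbf Z\|^2\le C\varepsilon\le1/4$. Average (5) over independent copies $\mathbf Z,\mathbf Z'$, and remove the conditioning on $\mathbf Z'$ at the cost of a factor two. Applying Lemma 5(a) to each of its $k$ columns gives
$$
\mathcal D\le\log\mathbb E_{\mathbf Z,\mathbf Z'}\mathbb E_0[\mathcal L_{\mathbf Z}\mathcal L_{\mathbf Z'}]\le\log2+2\beta mk^2\le Cm,
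$$
where the last step uses $s^2\le N$. Also $\log\{|I|/(2em)\}\ge\log\{1/(C\varepsilon)\}$.

*Case $L>2r$.* By convexity and (5) with $\mathbf Z'=\mathbf Z$,
$$
\mathcal D\le\mathbb E_{\mathbf Z}\log\mathbb E_0\mathcal L_{\mathbf Z}^2\le\beta kC_1^4m^2\le C\varepsilon mL .
$$
Moreover, $n/m\ge e^{L-r}/(\varepsilon L^2)\ge e^{L/4}/(9\varepsilon)$. Hence $\log\{|I|/(2em)\}\ge L/4+\log\{1/(C\varepsilon)\}$.

*Step 5: conclusion.* In both cases, the bound in Lemma 4 is at most $1/2$ for small $\varepsilon$. Apply it to $\hat{\mathcal S}=\hat{\mathcal C}\cap I$. With probability at least $1/4$, the matrix $\boldsymbol\Delta$ is admissible and $M>m/4$. Thus $\mathfrak M(\mathcal F_{\rm ER})\ge m/16\ge cNrL/s^2$. ∎

#### The computational lower bound

The reduction uses the Gaussianization of Ma and Wu (2015), and the Gaussian cloning and reflection ideas of Brennan et al. (2018). We rotate only the rows, so that the rank stays bounded when we return to binary edges.

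*Proof of Theorem 3.* Suppose that such an estimator exists. Let $n$ run through the powers of two, and fix $0<\delta<\min\{\epsilon/2,1/2-\alpha\}$. Put $k=\lfloor n^{1/2-\delta}\rfloor$ and $\mu=1/\log n$. Let $\ell$ be the largest power of two not exceeding $k/(s\log^3n)$. Then
$$
n^{1-\epsilon}/s=o(k\ell),\qquad k\ell=o(N). \tag{6}
$$

Take a planted clique instance with $n/2$ vertices and clique size $k$. Keep the $(n/4)\times(n/4)$ block between its two halves, and divide its rows into consecutive groups of size $\ell$. In the planted case, let $K_1$ and $K_2$ be the clique rows and columns. The expected number of pairs in $K_1$ that share a group is $O(k^2\ell/n)=o(k)$. So with probability $1-o(1)$, both sets have size at least $k/3$, and at least $k/4$ groups contain exactly one member of $K_1$. We condition on such sets.

*Step 1: two Gaussian copies.* Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling. Since $\varphi_\mu(x)\le2\varphi_0(x)$ for $x\le(\log2)/\mu$, a fair bit is mapped to within $e^{-c\log^2n}$ of $\mathcal N(0,1)$ in total variation.

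Up to total variation $o(1)$, we obtain a Gaussian matrix $\mathbf X$ with independent unit-variance entries. Its mean is $\mu\mathbf 1_{K_1}\mathbf 1_{K_2}^t$ in the planted case and zero otherwise. With an independent standard Gaussian matrix $\boldsymbol\Xi$, the matrices $\mathbf X^\pm=(\mathbf X\pm\boldsymbol\Xi)/\sqrt2$ are independent.

*Step 2: the network.* Let $\mathbf O$ be block diagonal, with an orthogonal Hadamard matrix of entries $\pm\ell^{-1/2}$ on each group. Create a node for every row and every column. Join row $i$ to column $j$ with probability $p$ if $(\mathbf O\mathbf X^+)_{ij}>0$, and leave them unjoined otherwise. Add $n/2$ further nodes. For a given $t\le n/2$, join pairs among the first $t$ of these with probability $p$. Join all remaining pairs with probability $p/2$.

In the planted case the edges are independent. The row-column block has probabilities $p/2+f_i\mathbf 1\{j\in K_2\}$, where
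$$
f_i=p\{\Phi(\mu u_i/\sqrt2)-1/2\},\qquad u=\mathbf O\mathbf 1_{K_1},
$$
and $\Phi$ is the standard normal distribution function. So $\mathbf P$ has rank at most four. Its core consists of $\mathrm{supp}(u)$, $K_2$ and the $t$ added nodes. The set $\mathrm{supp}(u)$ has at most $k\ell$ elements and contains every group that meets $K_1$ exactly once. By (6), some $t\in[N/2,N]$ makes the core size exactly $N$.

Every nonzero $u_i$ has $|u_i|\ge\ell^{-1/2}$, which gives $|f_i|\ge cp\mu/\sqrt\ell$. After subtracting $p/2$, the three kinds of core rows have squared norms at least $cp^2\mu^2k/\ell$, $cp^2\mu^2k$ and $p^2N/8$, respectively. Each exceeds $2ps$ for large $n$. These differences are supported on at most $n/2$ coordinates, so centering preserves at least half of their squared norms. Hence $\mathbf P\in\mathcal F_{\rm ER}$ for this $t$.

*Step 3: the test.* Run the estimator for every $t$ and every possible core size. For each output, let $U$ be the union of the groups that have more than half of their nodes in $\hat{\mathcal C}$. Declare a clique if, for some run and some column $j$,
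$$
\sum_{i\in U}\mathbf X^-_{ij}>\sqrt{|U|}\log n .
$$
Each $U$ is independent of $\mathbf X^-$. The false alarm probability is therefore at most $n^3e^{-(\log n)^2/2}+o(1)=o(1)$.

In the planted case, (6) shows that the correct run has $M=o(k\ell)$ with probability at least $1/2$. Then $U$ omits at most $2M/\ell=o(k)$ groups that meet $K_1$ exactly once, and it includes at most $o(k)$ groups disjoint from $K_1$. Thus $|U\cap K_1|\ge k/5$ and $|U|\le2k\ell$. For $j\in K_2$, the sum divided by $\sqrt{|U|}$ is Gaussian with variance one and mean at least $c\mu\sqrt{k/\ell}\ge cn^{\alpha/2}$. The test has power at least $1/2-o(1)$, contradicting Assumption 2. ∎

### A.2 Proofs under the configuration-type model

*Proof of Theorem 4.* For the lower bound, let $\boldsymbol\Delta$ be admissible and $\mathbf P=\frac p2\mathbf 1\mathbf 1^t+\boldsymbol\Delta$. All degrees equal $np/2\ge\underline d$, so $d_id_j/\sum_kd_k=p/2$. The configuration-type core is thus the set of nonzero rows of $\boldsymbol\Delta$, and each of them satisfies
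$$
\underline d\,\|\mathbf P_{i,*}\mathbf D^{-1}\mathbf H\|=2\kappa\|\boldsymbol\Delta_{i,*}\|\ge h.
$$
Hence $\mathbf P\in\mathcal F_{\rm conf}$, and the proof of Theorem 2 applies.

For the upper bound, we apply Theorem 5 with $\tilde{\mathbf P}=\underline d\,\mathbf P\mathbf D^{-1}\in[0,p]^{n\times n}$. Condition (i) holds with $\alpha_i=\underline d\,d_i/\sum_kd_k$, and (ii) holds by definition. They imply $np\ge s\ge1$. It remains to check (iii).

Fix a round. For every node $j$, put $X_j=\sum_{k\in K}\mathbf A_{jk}$ and $\hat d_j=\max\{\underline d,3X_j\}$. Over the randomness of both the folds and the graph, $X_j$ is a sum of independent $\mathrm{Bernoulli}(\mathbf P_{jk}/3)$ variables, $k\ne j$. In particular, $|3\mathbb EX_j-d_j|\le1$.

Let $e_j=\sqrt{np}\,|d_j/\hat d_j-1|$. Since $\underline d\le d_j\le np$,
$$
\kappa e_j\le\min\Big\{\frac{|3X_j-d_j|}{\sqrt{np}},\ \sqrt{np}\Big\}.
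$$
Bernstein's inequality gives $\mathbb P(\kappa e_j>1+t)\le2e^{-ct^2}$ for $t\le\sqrt{np}$, and this probability is zero for larger $t$. Hence $\mathbb E\exp(c_2e_j^2)\le2$ for some $c_2>0$ depending only on $\kappa$. By Jensen's inequality, the same bound holds with $n^{-1}\sum_je_j^2$ in place of $e_j^2$. Markov's inequality then gives $n^{-1}\sum_je_j^2\le2L/c_2$, except with probability $2e^{-2L}\le2s^{-2}$.

Finally, $\mathbf Q_{ij}=\tilde{\mathbf P}_{ij}\,d_j/\hat d_j$. On the event above,
$$
\|\mathbf Q-\tilde{\mathbf P}_{I,J}\|_{2,\infty}^2\le p^2\sum_j\frac{e_j^2}{np}\le\frac{2pL}{c_2}.
$$
This is condition (iii), with $C_0=\sqrt{2/c_2}$. ∎
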